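# Asymptotics for Quantum Outlier Hypothesis Testing: An Optimal Test and the Price of Noncommutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study outlier hypothesis testing with quantum observations. Each of $M$ sources supplies $n$ copies of an unknown finite-dimensional state. All but at most $T<M/2$ sources share a nominal state. The number of outliers is unknown, and each may have its own anomalous state. Under the generalized Neyman–Pearson criterion, the probabilities of accusing a nominal source and of raising a false alarm must decay at prescribed exponential rates for all states. We construct one test that minimizes the false reject probability for every choice of states, up to a vanishing term and a change of $O(\log^2 n/n)$ in the rates.

The best false alarm exponent has the classical form to second order, but the best misclassification exponent $\Lambda$ does not. Let $\mathrm{GD}$ be the quantum version of the exponent of Zhou, Wei and Hero. When the outliers share one state, we prove that $\Lambda=\mathrm{GD}$ if and only if this state commutes with the nominal one, and that
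$$\Lambda=(1-T/M)\,\mathrm{GD}+O_M(h).$$
Here $h$ is the squared Hellinger distance between the two states, and the constant does not depend on the dimension. The first term dominates when $\mathrm{GD}/h\to\infty$, as happens for nearby pure states.

## I. Introduction

Suppose that $M$ devices are meant to prepare the same quantum state, that a few may be faulty, and that neither the intended state nor the faults are known. Finding the faulty devices is the quantum form of the outlier hypothesis testing (OHT) problem of Li, Nitinawarat and Veeravalli [3].

For classical sequences, Zhou, Wei and Hero [1], [2] analyzed OHT under Gutman's generalized Neyman–Pearson criterion [4]. Their test computes a homogeneity score for every candidate set of nominal sequences. Its exponent is the smallest limiting score of a wrong candidate.

That analysis evaluates all scores on the same data. For quantum sources, the scores of overlapping sets need not commute. This raises two questions. Is there still one test that is optimal for all states? Is its exponent still the smallest score? We answer the first positively and the second negatively, and we quantify the loss.

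### A. Main Contributions

The number of sources and the dimension are fixed as $n$ grows.

First, we give a threshold-based test that knows neither the states nor the number of outliers. It is optimal for all states at once, with a precision finer than second order (Theorem 1). We also determine its false alarm exponent and the accompanying Gaussian term (Theorem 2).

Second, we bound the misclassification exponent for arbitrary anomalous states. When the outliers share one state, the classical formula holds exactly when the two states commute (Theorem 3).

Our main result, Theorem 4, also concerns a shared anomalous state. Up to a dimension-free remainder of the order of the squared Hellinger distance, the exponent is the classical formula multiplied by $1-T/M$, whatever the actual number of outliers. The remainder has the same order as an upper bound on what is achievable by applying a fixed measurement and then a classical test. For nearby pure states it is negligible. With the choice $T=\lceil M/2-1\rceil$ of [1] and large $M$, about half of the predicted exponent is then lost.

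### B. Related Works

Later work on classical OHT includes sequential tests [5] and growing numbers of sequences [6]. Llorens, Sentís and Muñoz-Tapia [7] locate a known number of anomalies in a string of quantum systems, including when the states are unknown. They do not treat the exponents considered here.

Composite quantum Stein exponents admit regularized formulas [8], [10], and can be smaller than the worst pairwise relative entropy [8], [9]. These works do not evaluate the regularization for outlier hypotheses.

Our test uses universal permutation-invariant states, following [11]–[13]; see [14] for recent work on universal binary quantum tests. Lemma 1 is an operator version of Gutman's optimality argument. Our converses use complex interpolation in the style of [19], and the averaging of alternatives is related to the geometric-mean argument of [9]. The main new tool is Lemma 4, which changes the reference state between interpolation steps at a cost controlled by the Hellinger distance.

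## II. Problem Formulation and Test Design

### A. Problem Formulation

Fix $d\ge2$, $M\ge3$ and $1\le T<M/2$. Put $K:=M-T$ and $\mathcal S:=\{\mathcal B\subseteq[M]:|\mathcal B|\le T\}$. Source $i$ supplies $n$ copies of a state $\rho_i$ on $\mathbb C^d$. Under hypothesis $\mathrm H_{\mathcal B}$, there is a state $\rho_{\rm N}$ such that $\rho_i=\rho_{\rm N}$ exactly when $i\notin\mathcal B$.

For $\boldsymbol\rho=(\rho_1,\dots,\rho_M)$, write
$$\langle E\rangle_{\boldsymbol\rho}:=\operatorname{Tr}\Big[E\bigotimes_i\rho_i^{\otimes n}\Big],$$
and use the same notation at other sample sizes. An *effect* is an operator $0\le E\le I$. A test $\phi_n$ is a measurement $\{E_{\mathcal B}\}_{\mathcal B\in\mathcal S}$ on all $Mn$ systems, with outcome $\hat{\mathcal B}$.

Under $\mathrm H_{\mathcal B}$ with $\mathcal B\ne\emptyset$, the misclassification and false reject probabilities are
$$\beta(\phi_n|\boldsymbol\rho):=\Pr\{\hat{\mathcal B}\not\subseteq\mathcal B\},\qquad \zeta(\phi_n|\boldsymbol\rho):=\Pr\{\hat{\mathcal B}\subsetneq\mathcal B\}.\tag{1}$$
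Under $\mathrm H_\emptyset$, the false alarm probability is $\mathrm P_{\rm fa}(\phi_n|\boldsymbol\rho):=\Pr\{\hat{\mathcal B}\neq\emptyset\}$.

A test is *$(\lambda,\mu)$-universal* if $\beta\le e^{-n\lambda}$ and $\mathrm P_{\rm fa}\le e^{-n\mu}$ for all hypotheses and states. For $\boldsymbol\rho$ in $\mathrm H_{\mathcal B}$ with $\mathcal B\neq\emptyset$, let $\Lambda(\boldsymbol\rho)$ be the supremum of those $\lambda$ for which some sequence of $(\lambda,\lambda)$-universal tests satisfies $\langle E_{\mathcal B}\rangle_{\boldsymbol\rho}\to1$.

Define
$$\mathcal A_{\mathcal B}:=\{\mathcal K\subseteq[M]:|\mathcal K|=K,\ \mathcal K\cap\mathcal B\ne\emptyset\}.$$
If deciding $\mathcal B$ is a misclassification under a tuple of states $\boldsymbol\xi$, then $\boldsymbol\xi$ is constant on some $\mathcal K\in\mathcal A_{\mathcal B}$. Conversely, every such tuple is a limit of tuples in $\mathrm H_{[M]\setminus\mathcal K}$. Hence, for a $(\lambda,\mu)$-universal test, $E=E_{\mathcal B}$ satisfies
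$$\langle E\rangle_{\boldsymbol\xi}\le e^{-n\lambda}\quad\text{whenever }\boldsymbol\xi\text{ is constant on some }\mathcal K\in\mathcal A_{\mathcal B}.\tag{2}$$
Any effect satisfying (2) gives a $(\lambda,\lambda)$-universal test, namely $E_{\mathcal B}=E$ and $E_\emptyset=I-E$.

### B. A Threshold-Based Test

Let $\omega_r:=\int\tau^{\otimes r}\,\mathrm d\tau$, where $\tau$ is the marginal of a uniformly random unit vector in $\mathbb C^d\otimes\mathbb C^d$. For $n\geq 3$, put $m=\lceil\log n\rceil$, $k=n-m$ and $p=(Mk+1)^{Md^2}$. On $k$ copies per source, define
$$\Omega:=\omega_k^{\otimes M},\qquad \Omega_{\mathcal K}:=\omega_{k|\mathcal K|}\otimes\omega_k^{\otimes(M-|\mathcal K|)},\qquad W_{\mathcal B}:=\sum_{\mathcal K\in\mathcal A_{\mathcal B}}\Omega_{\mathcal K}.$$
The first factor of $\Omega_{\mathcal K}$ acts on the sources in $\mathcal K$. Write $\{A\le B\}$ for the projection onto the nonnegative eigenspaces of $B-A$, and set
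$$\Pi_{\mathcal B}:=\{W_{\mathcal B}\le e^{-n\lambda}\Omega/p\},\qquad \Pi_0:=\{\Omega_{[M]}\le e^{-n\mu}\Omega/p\}.$$
These two projections commute (Appendix A). The test $\Psi_n$ has two steps.

1. Measure $m$ copies from each source with a fixed informationally complete measurement having finitely many outcomes. Call two sources neighbors if their empirical distributions are within $m^{-1/3}$ in $\ell_1$ distance. Let $\tilde{\mathcal B}$ be the set of sources with at most $M/2$ neighbors, counting themselves.
2. If $1\le|\tilde{\mathcal B}|\le T$, measure $\Pi_{\tilde{\mathcal B}}\Pi_0$ on the remaining copies, and output $\tilde{\mathcal B}$ if it accepts. In every other case, output $\emptyset$.

### C. Discussions

Empirical distributions fluctuate on the scale $m^{-1/2}$, so $\Pr\{\tilde{\mathcal B}=\mathcal B\}\to1$ for each fixed $\boldsymbol\rho$ in $\mathrm H_{\mathcal B}$. The exponential guarantees come entirely from the second step. There, $-k^{-1}\log(\Omega_{\mathcal K}\Omega^{-1})$ plays the role of the scoring function of [1], and the sum $W_{\mathcal B}$ replaces the minimum of the scores.

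In [1], a nonempty proper subset of $\mathcal B$ also counts as a misclassification. That convention forces $\Lambda=0$ when $|\mathcal B|<T$, because $\mathrm H_{\mathcal B}$ is a limit of hypotheses with one more outlier. We therefore use (1). When $|\mathcal B|=T$, the two conventions give the same constraint (2) and the same $\Lambda$.

## III. Main Results

### A. Preliminaries

Logarithms are natural. Let
$$D(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau),\qquad V(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau)^2-D(\rho\|\tau)^2.$$
Let $\bar\rho_{\mathcal K}$ be the average of the states $\rho_i$ with $i\in\mathcal K$, and define
$$\chi_{\mathcal K}(\boldsymbol\rho):=\sum_{i\in\mathcal K}D(\rho_i\|\bar\rho_{\mathcal K}),\qquad \mathrm{GD}(\boldsymbol\rho):=\min_{\mathcal K\in\mathcal A_{\mathcal B}}\chi_{\mathcal K}(\boldsymbol\rho).$$
For commuting states and $|\mathcal B|=T$, $\mathrm{GD}$ is the exponent of [1]. Every state $\tau$ satisfies
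$$\sum_{i\in\mathcal K}D(\rho_i\|\tau)=\chi_{\mathcal K}+|\mathcal K|\,D(\bar\rho_{\mathcal K}\|\tau).\tag{3}$$

We abbreviate $\bar\rho=\bar\rho_{[M]}$, $\chi=\chi_{[M]}$ and $\mathrm V=\sum_iV(\rho_i\|\bar\rho)$. For $A,B\ge0$, let $h(A,B):=\|\sqrt A-\sqrt B\|_2^2$. Finally, with $t=|\mathcal B|$, put
$$\kappa:=\frac{M-T-1}{t(M-t)}.$$
In all results below, $\boldsymbol\rho$ belongs to $\mathrm H_{\mathcal B}$ and $1\le t\le T$.

### B. Second-Order Asymptotics

We begin with the optimality of the test. The thresholds may depend on $n$.

**Theorem 1.** *For all $\lambda,\mu\ge0$, the test $\Psi_n$ is $(\lambda,\mu)$-universal. There is $\delta_n=O(\log^2n/n)$, depending only on $M$ and $d$, such that every $(\lambda+\delta_n,\mu+\delta_n)$-universal test $\phi_n$ satisfies*
$$\zeta(\Psi_n|\boldsymbol\rho)\le\zeta(\phi_n|\boldsymbol\rho)+o(1)$$
*for every fixed $\boldsymbol\rho$. The term $o(1)$ does not depend on $\phi_n$, $\lambda$ or $\mu$.*

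**Theorem 2.** *Fix $0\le\lambda<\Lambda(\boldsymbol\rho)$.*

1. *For fixed $\mu<\chi$, we have $\zeta(\Psi_n|\boldsymbol\rho)\to0$. For fixed $\mu>\chi$, every sequence of $(\lambda,\mu)$-universal tests has $\zeta\to1$.*
2. *If $\mathrm V>0$ and $\mu=\chi+L/\sqrt n$, then $\zeta(\Psi_n|\boldsymbol\rho)\to1-\mathrm Q(L/\sqrt{\mathrm V})$, where $\mathrm Q$ is the standard Gaussian tail. No sequence of $(\lambda,\mu)$-universal tests has a smaller limit inferior.*

Both theorems are proved in Appendix A. They show that the pairs of exponents compatible with vanishing false reject probability form, up to boundary points, the rectangle $[0,\Lambda]\times[0,\chi]$. It remains to study $\Lambda$.

### C. The Misclassification Exponent

For $i\in\mathcal B$, let $\boldsymbol\rho^{(i)}$ be obtained from $\boldsymbol\rho$ by giving all $t$ outliers the state $\rho_i$.

**Theorem 3.** *For arbitrary nominal and anomalous states,*
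$$\kappa\min_{i\in\mathcal B}\chi(\boldsymbol\rho^{(i)})\le\Lambda(\boldsymbol\rho)\le\mathrm{GD}(\boldsymbol\rho).\tag{4}$$
*The upper bound is attained if all the states commute. It is strict if $\rho_{\rm N}$ does not commute with $\bar\rho_{\mathcal K}$ for some $\mathcal K$ attaining $\mathrm{GD}$. In particular, if all outliers have the same state $\rho_{\rm A}$, then $\Lambda=\mathrm{GD}$ if and only if $\rho_{\rm N}$ and $\rho_{\rm A}$ commute.*

The proof is in Appendix B. The lower bound comes from dividing the copies among separate comparisons, one for each pair of an outlier and a nominal source. Our main theorem shows that no joint measurement improves on this division by more than a Hellinger term.

**Theorem 4.** *There is a constant $C_M$, depending only on $M$, with the following property. In any dimension, suppose that all outliers have the same state $\rho_{\rm A}$, and let $h=h(\rho_{\rm N},\rho_{\rm A})$. Then*
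$$\kappa\chi\le\Lambda\le\kappa\chi+C_Mh\tag{5}$$
*and*
$$\Big|\Lambda-\Big(1-\frac TM\Big)\mathrm{GD}\Big|\le C_Mh.\tag{6}$$

**Corollary 1.** *Suppose in addition that both states are pure, and let $\varepsilon=1-\operatorname{Tr}\rho_{\rm N}\rho_{\rm A}$. As $\varepsilon\to0$ with $M$ fixed,*
$$\Lambda=\frac{M-T-1}{M}\,\varepsilon\log\frac1\varepsilon+O_M(\varepsilon),\qquad \frac{\Lambda}{\mathrm{GD}}\to1-\frac TM.$$
*Moreover, in every dimension $d\ge2$, the infimum of $\Lambda/\chi$ over all pairs of distinct states, pure or mixed, equals $\kappa$.*

The proofs are in Appendix C. We add three comments.

First, all our upper bounds on $\Lambda$ are strong converses. If $\lambda$ exceeds the bound, the probability of the correct decision decays exponentially.

Second, the remainder has an operational meaning. Suppose that every copy is measured with one fixed measurement and a classical test is applied to the outcomes. The exponent is then at most the $\mathrm{GD}$ of the outcome distributions. This is $O_M(h)$, since classical relative entropy is comparable to squared Hellinger distance when the likelihood ratio is bounded above. Theorem 4 thus determines $\Lambda$ to leading order whenever $\Lambda/h\to\infty$, a regime in which this classical reduction loses an unbounded factor. When $\mathrm{GD}$ is comparable to $h$, the remainder is not negligible.

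Third, the order of limits matters. If $T$ and the states are fixed and $M\to\infty$, both sides of (4) tend to $\min_{i\in\mathcal B}D(\rho_i\|\rho_{\rm N})$. This follows from lower semicontinuity of $D$ and from (3) with $\tau=\rho_{\rm N}$.

## IV. Conclusion

Quantum OHT admits a single test that is asymptotically optimal for all states under the generalized Neyman–Pearson criterion. Detecting that outliers exist follows the classical formulas. Identifying them does not: for a shared anomalous state, the exponent is reduced by the factor $1-T/M$, up to a Hellinger remainder. We have not determined that remainder exactly, the analogue of (6) for distinct anomalous states, or the false reject exponent.

## Appendix A. Proofs of Theorems 1 and 2

We work with $k$ copies per source. Call an operator *symmetric* if it commutes with permutations of the copies within each source.

The state $\omega_r$ commutes with all permutations and with $u^{\otimes r}$ for every unitary $u$. By Schur–Weyl duality it is a linear combination of permutations. Thus $\Omega$ commutes with every symmetric operator, and $\Omega_{[M]}$ commutes with $\Omega$ and with each $\Omega_{\mathcal K}$. In particular, $\Pi_{\mathcal B}$ and $\Pi_0$ commute.

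Next, $\omega_r$ is a marginal of the normalized projection onto $\mathrm{Sym}^r(\mathbb C^d\otimes\mathbb C^d)$, whose dimension is at most $(r+1)^{d^2}$. The canonical purification of a symmetric $A\ge0$ lies in the tensor product of $M$ such spaces with $r=k$. Taking partial traces, as in [13], gives the first bound below, and the second follows in the same way:
$$A\le p\,(\operatorname{Tr}A)\,\Omega,\qquad \bigotimes_i\xi_i^{\otimes k}\le p\,\Omega_{\mathcal K}\ \text{ if }\boldsymbol\xi\text{ is constant on }\mathcal K.\tag{7}$$

**Lemma 1.** *Let $W\ge0$ be symmetric, $a>0$ and $\Pi=\{W\le a\Omega\}$. Then $\operatorname{Tr}\Pi W\le a$, and every symmetric effect $E$ satisfies*
$$\|E^{1/2}(I-\Pi)\|^2\le p\operatorname{Tr}(EW)/a.$$

*Proof.* The operators $W$, $\Omega$ and $\Pi$ commute, so $\Pi W\le a\Omega$. By (7), $W^{1/2}EW^{1/2}\le p\operatorname{Tr}(EW)\Omega$. On the range of $I-\Pi$, the operator $W$ is invertible and $W^{-1}\Omega\le I/a$. Conjugating by $(I-\Pi)W^{-1/2}$ proves the claim. ∎

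For any effect $E$ and projection $\Pi$, the triangle inequality gives $\langle E\rangle^{1/2}\le\langle\Pi\rangle^{1/2}+\|E^{1/2}(I-\Pi)\|$. Hence
$$\langle E\rangle\le\langle\Pi\rangle+2\|E^{1/2}(I-\Pi)\|.\tag{8}$$

*Proof of Theorem 1.* Condition on $\tilde{\mathcal B}$, which is independent of the remaining copies. If outputting it would be a misclassification, (7) and Lemma 1 bound the acceptance probability by $p\operatorname{Tr}\Pi_{\tilde{\mathcal B}}W_{\tilde{\mathcal B}}\le e^{-n\lambda}$. The same argument with $\Pi_0$ bounds the false alarm probability.

For optimality, define $\delta_n$ by $e^{n\delta_n}=n^2p^2(2e)^M(nd)^{Mm}$. Take the effect $E_{\mathcal B}$ of $\phi_n$, insert $m$ copies of $\rho_i$ into the input of each source $i$, and symmetrize. This gives a symmetric effect $E$ on $k$ copies per source with $\langle E\rangle_{\boldsymbol\rho}=\langle E_{\mathcal B}\rangle_{\boldsymbol\rho}$.

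For any tuple $\boldsymbol\xi$, let $\tilde\xi_i=(1-1/n)\xi_i+I/(nd)$. Then $\rho_i\le nd\,\tilde\xi_i$ and $\xi_i^{\otimes k}\le e\,\tilde\xi_i^{\otimes k}$, so
$$\langle E\rangle_{\boldsymbol\xi}\le e^M(nd)^{Mm}\langle E_{\mathcal B}\rangle_{\tilde{\boldsymbol\xi}}.$$
Each $\Omega_{\mathcal K}$ is a mixture over tuples constant on $\mathcal K$, and $\boldsymbol\xi\mapsto\tilde{\boldsymbol\xi}$ preserves this property. Since $|\mathcal A_{\mathcal B}|\le2^M$, universality of $\phi_n$ gives
$$\operatorname{Tr}EW_{\mathcal B}\le\frac{e^{-n\lambda}}{n^2p^2},\qquad \operatorname{Tr}E\,\Omega_{[M]}\le\frac{e^{-n\mu}}{n^2p^2}.$$
By Lemma 1, both $\|E^{1/2}(I-\Pi_{\mathcal B})\|$ and $\|E^{1/2}(I-\Pi_0)\|$ are at most $1/n$. Now $I-\Pi_{\mathcal B}\Pi_0=(I-\Pi_{\mathcal B})+(I-\Pi_0)\Pi_{\mathcal B}$, so (8) yields $\langle E_{\mathcal B}\rangle_{\boldsymbol\rho}\le\langle\Pi_{\mathcal B}\Pi_0\rangle_{\boldsymbol\rho}+4/n$. Consequently,
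$$\zeta(\Psi_n|\boldsymbol\rho)\le\zeta(\phi_n|\boldsymbol\rho)+e^{-n\delta_n}+4/n+\Pr\{\tilde{\mathcal B}\ne\mathcal B\}.\qquad∎$$

Put $Z=\bar\rho^{\otimes Mk}$. Let $\pi_k(r)$ be the maximum of $\langle E\rangle_{\boldsymbol\rho}$ over effects with $\operatorname{Tr}EZ\le e^{-r}$. The quantum Stein lemma and its strong converse [15], [16] state that $\pi_k(k\mu)$ tends to $1$ for $\mu<\chi$ and to $0$ for $\mu>\chi$. If $\mathrm V>0$, then [17], [18]
$$\pi_k\big(k\chi+L\sqrt k+o(\sqrt k)\big)\to\mathrm Q(L/\sqrt{\mathrm V}).$$

**Lemma 2.** *With an implied constant depending only on $M$ and $d$,*
$$\big\langle\{\Omega_{[M]}\le e^{-r}\Omega/p\}\big\rangle_{\boldsymbol\rho}\ge\pi_k\big(r+O(\log k)\big)-3/k.$$

*Proof.* Let $\ell=k(Mk+1)^M$ and $F=I-\{\Omega_{[M]}\le\ell Z\}$. Then $\operatorname{Tr}FZ\le1/\ell$, and $F$ is invariant under all permutations of the $Mk$ systems. Expand $Z$ as a mixture of products of the $\rho_i$. The products using each index exactly $k$ times have total weight at least $(Mk+1)^{-M}$. Hence $\langle F\rangle_{\boldsymbol\rho}\le1/k$.

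Let $a=e^{-r}/(p\ell)$. Since $Z$, $\Omega$ and $\Omega_{[M]}$ commute,
$$\{Z\le a\Omega\}\le\{\Omega_{[M]}\le e^{-r}\Omega/p\}+F.$$
Apply Lemma 1 and (8), with $W=Z$, to a symmetric effect that is optimal under the constraint $\operatorname{Tr}EZ\le a/(pk^2)$. ∎

*Proof of Theorem 2.* Since $\lambda<\Lambda$, there are effects satisfying (2) at a rate larger than $\lambda$ whose acceptance probability tends to one. The argument for $\Pi_{\mathcal B}$ in the proof of Theorem 1 gives $\langle\Pi_{\mathcal B}\rangle_{\boldsymbol\rho}\to1$. Thus $\zeta(\Psi_n|\boldsymbol\rho)\le1-\langle\Pi_0\rangle_{\boldsymbol\rho}+o(1)$. Lemma 2 gives both achievability claims, because $n-k=O(\log n)$.

Conversely, the false alarm constraint at the nominal state $\bar\rho$ forces $\zeta\ge\langle E_\emptyset\rangle_{\boldsymbol\rho}\ge1-\pi_n(n\mu)$. ∎

## Appendix B. Proof of Theorem 3

### 1) Achievability

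Let $k=\lfloor n/(t(M-t))\rfloor$ and $0<\mu<\min_{i\in\mathcal B}\chi(\boldsymbol\rho^{(i)})$. To each pair $i\in\mathcal B$, $j\notin\mathcal B$, assign $tk$ copies from source $i$ and $(M-t)k$ copies from source $j$. These assignments can be made disjoint.

Regard the copies of a pair as $M$ virtual sources with $k$ copies each, and measure the projection of Lemma 2 with $r=k\mu$. Accept if every pair accepts. Under $\boldsymbol\rho$, the virtual sources of the pair $(i,j)$ have states $\boldsymbol\rho^{(i)}$, so the acceptance probability tends to one.

Suppose instead that the states are constant on $\mathcal K\in\mathcal A_{\mathcal B}$. Let $l=|\mathcal K\cap\mathcal B|$, so that $1\le l\le K-1$. At least $l(K-l)\ge K-1$ pairs receive identical states. By (7) and Lemma 1, each of them accepts with probability at most $e^{-k\mu}$, independently. Thus (2) holds for every $\lambda<\kappa\mu$ and large $n$. This proves the lower bound in (4).

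If all the states commute, measure every copy in a common eigenbasis. Fix $\lambda<\lambda'<\mathrm{GD}$, and accept if the empirical distributions have $\chi_{\mathcal K}\ge\lambda'$ for all $\mathcal K\in\mathcal A_{\mathcal B}$. The method of types and (3) bound the left side of (2) by $(n+1)^{Md}e^{-n\lambda'}$. By the law of large numbers, $\Lambda\ge\mathrm{GD}$.

### 2) An interpolation lemma

In all the converse proofs, $E$ is an effect satisfying (2). For a tuple of positive semidefinite matrices, define
$$\Phi(A_1,\dots,A_M):=\frac1n\log\operatorname{Tr}\Big[E\bigotimes_iA_i^{\otimes n}\Big].$$
This function is monotone in each argument and is at most $\sum_i\log\operatorname{Tr}A_i$. Multiplying one argument by $c>0$ adds $\log c$. To prove $\Lambda\le\lambda$, it suffices to bound $\Phi(\boldsymbol\rho)$ by a negative constant independent of $n$ and $E$.

Matrix powers are taken on the support. For $\tau>0$ and $\xi\ge0$, write
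$$\tau\circ_w\xi:=\tau^{w/2}\xi^{1-w}\tau^{w/2},\qquad \xi^{[y]}:=\tau^{\mathrm iy/2}\xi\,\tau^{-\mathrm iy/2}.$$
We call $\tau$ the *reference*. Note that $\tau\circ_0\xi=\xi$, $\tau\circ_1\xi\le\tau$ and $\tau\circ_w\tau=\tau$.

**Lemma 3.** *Fix $\tau>0$, matrices $\xi_i\ge0$ and a subspace $\mathcal V\subseteq\mathbb R^M$. Then*
$$U(w):=\sup_{y\in\mathcal V}\Phi\big((\tau\circ_{w_i}\xi_i^{[y_i]})_{i\in[M]}\big)$$
*is convex on $\mathcal V$. Moreover:*

1. *If $\tau$ and all $\xi_i$ have trace at most $1+\eta$, then $U(\mathbf 1_{\mathcal K})\le-\lambda+M\eta$ for each $\mathcal K\in\mathcal A_{\mathcal B}$ with $\mathbf 1_{\mathcal K}\in\mathcal V$.*
2. *If $\tau$ and all $\xi_i$ are states, then for $s>0$ and $w\in\mathcal V\cap[0,1]^M$,*
$$(1+s)\Phi(\boldsymbol\xi)\le\sum_i\log\operatorname{Tr}\tau^{-sw_i}\xi_i^{1+sw_i}+sU(w).\tag{9}$$
*As $s\to0$, the sum in (9) equals $s\sum_iw_iD(\xi_i\|\tau)+O(s^2)$.*

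*Proof.* Let $X_i=\tau^{z_i/2}\xi_i^{(1-z_i)/2}$ with $z=w+\mathrm iy$. Then $X_iX_i^*=\tau\circ_{w_i}\xi_i^{[y_i]}$, and
$$\Phi\big((X_iX_i^*)_i\big)=\frac2n\log\Big\|E^{1/2}\bigotimes_iX_i^{\otimes n}\Big\|_2.\tag{10}$$
The matrix inside the norm is entire in $z$, and is bounded when $\operatorname{Re}z$ is bounded. The three-lines theorem along $u\mapsto(1-u)w+uw'+\mathrm iy$ gives convexity.

Part 1 follows from $\tau\circ_1\xi\le\tau$, scaling and (2). For part 2, use $(1+s)U(0)\le U(-sw)+sU(w)$ and bound $U(-sw)$ by traces. The expansion follows by differentiating at $s=0$. ∎

Take $\boldsymbol\xi=\boldsymbol\rho$ and $w=\mathbf 1_{\mathcal K}$. Lemma 3 gives $\Lambda\le\sum_{i\in\mathcal K}D(\rho_i\|\tau)$ for every state $\tau>0$. By (3), $\Lambda\le\mathrm{GD}$.

### 3) Strict inequality

Let $\mathcal K$ attain $\mathrm{GD}$, and suppose that $\tau=\bar\rho_{\mathcal K}$ does not commute with $\rho_{\rm N}$. Put $X_i(z)=\tau^{z/2}\rho_i^{(1-z)/2}$ for $i\in\mathcal K$, and $X_i(z)=\rho_i^{1/2}$ otherwise. Here $\tau$ may be singular, but its support contains that of each $\rho_i$ with $i\in\mathcal K$.

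By (10), $f(z):=\Phi((X_i(z)X_i(z)^*)_i)$ is subharmonic (or identically $-\infty$) and is bounded above on vertical strips. We have $f(0)=\Phi(\boldsymbol\rho)$ and, uniformly in $y$,
$$f(1+\mathrm iy)\le-\lambda,\qquad f(-s+\mathrm iy)\le s\,\mathrm{GD}+O(s^2).\tag{11}$$

Choose $y_0$ such that $\rho':=\tau^{\mathrm iy_0/2}\rho_{\rm N}\tau^{-\mathrm iy_0/2}\ne\rho_{\rm N}$, and let $\boldsymbol\xi$ be the tuple at $z=\mathrm iy_0$. Since $K>T$, the set $\mathcal K$ contains a nominal index. It also omits one, since it meets $\mathcal B$ and there are at least $K$ nominal indices. Exchange these two indices to obtain $\mathcal K'\in\mathcal A_{\mathcal B}$.

The average of $\boldsymbol\xi$ on $\mathcal K'$ is $\tau+(\rho_{\rm N}-\rho')/K\ne\tau$, while $\sum_{i\in\mathcal K'}D(\xi_i\|\tau)=\mathrm{GD}$. By (3), $\chi_{\mathcal K'}(\boldsymbol\xi)<\mathrm{GD}$. Fix $\lambda_0$ strictly between these two numbers.

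Apply (9) with $w=\mathbf 1_{\mathcal K'}$, a nearly optimal positive definite reference and a fixed small parameter. Bound $U(w)$ by $-\lambda$. The resulting bound is negative at $\boldsymbol\xi$ and continuous in the states. By scaling, there is $c>0$ such that $\Phi\le-c$ on a neighborhood of $\boldsymbol\xi$ among positive semidefinite tuples, uniformly in $n$, $E$ and $\lambda\ge\lambda_0$. Hence $f(-s+\mathrm iy)\le-c$ for all small $s$ and all $y$ in a fixed bounded interval around $y_0$.

Consider harmonic measure at $0$ for the strip $-s\le\operatorname{Re}z\le1$. The right boundary has mass $\theta=s/(1+s)$, and the left boundary has density
$$\frac{\sin\pi\theta}{2(1+s)\,[\cosh(\pi y/(1+s))-\cos\pi\theta]}.$$
The interval around $y_0$ therefore has mass at least $c's$, for some $c'>0$ and all small $s$. The Poisson inequality and (11) give
$$f(0)\le s(\mathrm{GD}-\lambda-cc')+O(s^2).$$
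Thus $\Lambda\le\max\{\lambda_0,\mathrm{GD}-cc'\}<\mathrm{GD}$.

Finally, if the outliers share the state $\rho_{\rm A}$, then $\bar\rho_{\mathcal K}$ is a mixture of $\rho_{\rm N}$ and $\rho_{\rm A}$ with positive weight on $\rho_{\rm A}$. This proves the last assertion. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 1

### 1) Changing the reference

For $r,s>0$, the function $\gamma\mapsto\gamma r+(1-\gamma)s-r^\gamma s^{1-\gamma}$ is concave on $[0,1]$. It vanishes at the endpoints and equals $(\sqrt r-\sqrt s)^2/2$ at $\gamma=1/2$. Expanding traces in eigenbases of $\tau$ and $\xi$ therefore gives, for $0<\gamma<1$,
$$\min\{\gamma,1-\gamma\}\,h(\tau,\xi)\le\gamma\operatorname{Tr}\tau+(1-\gamma)\operatorname{Tr}\xi-\operatorname{Tr}(\tau\circ_\gamma\xi)\le h(\tau,\xi).\tag{12}$$

Call a pair $(\tau,\xi)$ with $\tau>0$ and $\xi\ge0$ *$\eta$-close* if $|\operatorname{Tr}\tau-1|$, $|\operatorname{Tr}\xi-1|$ and $h(\tau,\xi)$ are all at most $\eta$.

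**Lemma 4.** *Let $0<\gamma<1$ and $c_0\ge1$. Suppose that $(\tau,\xi_0)$ and $(\tau,\xi)$ are $\eta$-close and that $\xi_0^{1-\gamma}\le c_0\tau^{1-\gamma}$. Then there is a $C\eta$-close pair $(\tau',\xi')$, with $C$ depending only on $\gamma$ and $c_0$, such that*
$$\tau'\ge\tau\circ_\gamma\xi_0,\qquad \tau'\ge\tau/2,\qquad \tau'\circ_\gamma\xi'=\tau\circ_\gamma\xi.$$

*Proof.* Implied constants depend only on $\gamma$ and $c_0$. Put $q=(1-\gamma)/2$ and $Y=\xi_0^q-\tau^q$, and define
$$\tau':=\tau^{\gamma/2}(\xi_0^{2q}+Y^2)\tau^{\gamma/2},\qquad \xi':=\big(\tau'^{-\gamma/2}(\tau\circ_\gamma\xi)\tau'^{-\gamma/2}\big)^{1/(1-\gamma)}.$$
The first and third relations are immediate. The second follows from $\tau^{2q}=(\xi_0^q-Y)^2\le2\xi_0^{2q}+2Y^2$. It remains to prove closeness.

*(a) Bounds on $Y$.* Expand in eigenbases of $\tau$ and $\xi_0$, and use $|x^q-1|\le|x^{1/2}-1|$. Also use $Y^2\le2\xi_0^{2q}+2\tau^{2q}$. These give, respectively,
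$$\|\tau^{\gamma/2}Y\|_2^2\le\eta,\qquad \|Y\tau^{-q}\|^2\le4c_0.\tag{13}$$
By (12) and (13), $\operatorname{Tr}\tau'=1+O(\eta)$.

*(b) A bound on $\operatorname{Tr}\tau^{1+\gamma}\tau'^{-\gamma}$.* Let
$$\Delta:=\tau'-\tau=\tau^{\gamma/2}(\tau^qY+Y\tau^q+2Y^2)\tau^{\gamma/2}.$$
For $u>0$, put $G=(\tau+u)^{-1}$ and $G'=(\tau'+u)^{-1}$. Then $G'\le2G$, so
$$G'=G-G\Delta G+G\Delta G'\Delta G\le G-G\Delta G+2G\Delta G\Delta G.$$
Write $x^{-\gamma}=\int_0^\infty(x+u)^{-1}\,\mathrm d\nu(u)$, where $\mathrm d\nu=\pi^{-1}\sin(\pi\gamma)u^{-\gamma}\mathrm du$. In an eigenbasis of $\tau$, with eigenvalues $r_a$, we obtain
$$\operatorname{Tr}\tau^{1+\gamma}\tau'^{-\gamma}\le\operatorname{Tr}\tau-\gamma\operatorname{Tr}\Delta+2\sum_{a,b}|\Delta_{ab}|^2\int\frac{r_a^{1+\gamma}\,\mathrm d\nu(u)}{(r_a+u)^2(r_b+u)}.$$
If $r_a\ge r_b$, the integral is at most $r_a^{\gamma-1}r_b^{-\gamma}$. Otherwise it is at most $r_b^{-1}\le r_b^{\gamma-1}r_a^{-\gamma}$. The last term is thus at most $4\sum_{r_a\ge r_b}|\Delta_{ab}|^2r_a^{\gamma-1}r_b^{-\gamma}$. For $r_a\ge r_b$,
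$$\begin{aligned}|\Delta_{ab}|^2r_a^{\gamma-1}r_b^{-\gamma}&=r_a^{\gamma-2q}\,\big|(r_a^q+r_b^q)Y_{ab}+2(Y^2)_{ab}\big|^2\\&\le8r_a^\gamma|Y_{ab}|^2+8r_a^\gamma r_b^{-2q}|(Y^2)_{ab}|^2.\end{aligned}$$
By (13), these bounds sum to at most $8\|\tau^{\gamma/2}Y\|_2^2+8\|\tau^{\gamma/2}Y\cdot Y\tau^{-q}\|_2^2\le40c_0\eta$. Hence
$$\operatorname{Tr}\tau^{1+\gamma}\tau'^{-\gamma}\le1+O(\eta).\tag{14}$$

*(c) The trace of $\xi'$.* Let $R=\tau^{\gamma/2}\tau'^{-\gamma}\tau^{\gamma/2}$. By operator monotonicity of $x^\gamma$, we have $0<R\le2I$. By (14), $\operatorname{Tr}\tau R\le1+O(\eta)$. By (12), $\operatorname{Tr}\tau R^{-1}=\operatorname{Tr}\tau^{1-\gamma}\tau'^\gamma\le1+O(\eta)$. Since $(R-I)^2\le2(R+R^{-1}-2I)$, it follows that
$$\operatorname{Tr}\tau(R-I)\le O(\eta),\qquad \operatorname{Tr}\tau(R-I)^2=O(\eta).$$

Put $\alpha=1/(1-\gamma)$ and $S=R^\alpha-I$. On $[0,2]$, we have $x^\alpha-1\le\alpha(x-1)+O((x-1)^2)$ and $|x^\alpha-1|=O(|x-1|)$. Therefore
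$$\operatorname{Tr}\tau S\le O(\eta),\qquad \|S\sqrt\tau\|_2^2=O(\eta),\qquad \|S\|=O(1).$$
Write $\sqrt\xi=\sqrt\tau+N$, where $\|N\|_2^2\le\eta$. By Cauchy–Schwarz,
$$\operatorname{Tr}\xi S=\operatorname{Tr}\tau S+2\operatorname{Re}\operatorname{Tr}NS\sqrt\tau+\operatorname{Tr}NSN\le O(\eta).$$
The Araki–Lieb–Thirring inequality [20] states that $\operatorname{Tr}(BAB)^\alpha\le\operatorname{Tr}B^\alpha A^\alpha B^\alpha$ for $A,B\ge0$ and $\alpha\ge1$. It gives
$$\operatorname{Tr}\xi'=\operatorname{Tr}(\xi^qR\,\xi^q)^\alpha\le\operatorname{Tr}\xi R^\alpha\le1+O(\eta).$$

*(d) Closeness.* By (12), $\operatorname{Tr}(\tau'\circ_\gamma\xi')=\operatorname{Tr}(\tau\circ_\gamma\xi)\ge1-2\eta$. The left inequality of (12), applied to $(\tau',\xi')$, now yields both $h(\tau',\xi')=O(\eta)$ and $\operatorname{Tr}\xi'\ge1-O(\eta)$. ∎

### 2) Proof of (5)

The lower bound is contained in (4). For the upper bound, restrict all matrices to the support of $\bar\rho$, so that $\bar\rho>0$. Let
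$$v=\frac{K-1}{M-t}\in(0,1),\qquad\text{so that }\kappa=v/t.$$
Implied constants below depend only on $M$, since $t$ and $T$ take finitely many values.

*Step 1: averaging over nominal sources.* Fix $i_0\in\mathcal B$. Let $\tau>0$, $\xi\geq0$ and $A_i\geq0$, for $i\in\mathcal B\setminus\{i_0\}$, all have trace at most $1+\eta$.

Average $\mathbf 1_{\mathcal K}$ over the sets consisting of $i_0$ and $K-1$ indices outside $\mathcal B$. The average equals $1$ at $i_0$, $v$ outside $\mathcal B$, and $0$ elsewhere. Apply Lemma 3 with $\mathcal V=\mathbb R^M$, taking the matrices $\tau$ at $i_0$, $\xi$ outside $\mathcal B$ and $A_i$ elsewhere. This gives
$$\Phi\big(\tau\text{ at }i_0,\ \ \tau\circ_v\xi\text{ outside }\mathcal B,\ \ A_i\text{ elsewhere}\big)\le-\lambda+M\eta.\tag{15}$$

*Step 2: averaging over outliers.* Let $(\tau,\xi)$ be $\eta$-close, with $\xi^{1-v}\le2M\tau^{1-v}$. We claim that
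$$\Phi\big(\tau\circ_\kappa\xi\text{ on }\mathcal B,\ \ \tau\text{ outside }\mathcal B\big)\le-\lambda+O(\eta).\tag{16}$$

Form $U$ with $\mathcal V=\mathbb R^M$, reference $\tau$, and matrices $\xi$ on $\mathcal B$ and $\tau$ outside. Every tuple in the supremum defining $U(v\mathbf 1_{\{i_0\}})$ has $\tau\circ_v\xi^{[y]}$ at $i_0$ for some $y$. It has $\tau$ outside $\mathcal B$, and unitary conjugates of $\xi$ elsewhere.

Apply Lemma 4 with $\gamma=v$ to the pairs $(\tau,\xi^{[y]})$ and $(\tau,\tau)$. Its hypotheses hold because the conjugation fixes $\tau$. We obtain an $O(\eta)$-close pair with
$$\tau\circ_v\xi^{[y]}\le\tau',\qquad \tau=\tau'\circ_v\xi'.$$
By monotonicity and (15) with reference $\tau'$, we get $U(v\mathbf 1_{\{i_0\}})\le-\lambda+O(\eta)$. The average of $v\mathbf 1_{\{i_0\}}$ over $i_0\in\mathcal B$ is $\kappa\mathbf 1_{\mathcal B}$, so convexity proves (16).

*Step 3: returning to the true states.* Now take reference $\bar\rho$, matrices $\boldsymbol\rho$ and $\mathcal V=\mathbb R\mathbf 1_{[M]}$. Both $\rho_{\rm N}$ and $\rho_{\rm A}$ are at most $M\bar\rho$. By operator concavity of the square root, each forms an $h$-close pair with $\bar\rho$. These properties persist under $\rho\mapsto\rho^{[y]}$.

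For each $y$, apply Lemma 4 with $\gamma=\kappa$ and $c_0=M$ to $(\bar\rho,\rho_{\rm N}^{[y]})$ and $(\bar\rho,\rho_{\rm A}^{[y]})$. It gives an $O(h)$-close pair $(\tau,\xi)$ with
$$\bar\rho\circ_\kappa\rho_{\rm N}^{[y]}\le\tau,\qquad \bar\rho\le2\tau,\qquad \bar\rho\circ_\kappa\rho_{\rm A}^{[y]}=\tau\circ_\kappa\xi.$$
In particular, $\tau\circ_\kappa\xi\le M\bar\rho\le2M\tau$, that is, $\xi^{1-\kappa}\le2M\tau^{1-\kappa}$. Since $v\ge\kappa$, operator monotonicity gives $\xi^{1-v}\le2M\tau^{1-v}$.

Thus (16) applies, and $U(\kappa\mathbf 1_{[M]})\le-\lambda+C_Mh$. By (9),
$$(1+s)\Phi(\boldsymbol\rho)\le s(\kappa\chi+C_Mh-\lambda)+O_{\boldsymbol\rho}(s^2).$$
If $\lambda>\kappa\chi+C_Mh$, the right side is negative for small $s$, independently of $n$ and $E$. This proves (5). ∎

### 3) Proof of (6) and Corollary 1

Let $\sigma_s=s\rho_{\rm A}+(1-s)\rho_{\rm N}$ and $\varphi(s)=\operatorname{Tr}\sigma_s\log\sigma_s$. Define $g(x)=x\varphi(1)+(1-x)\varphi(0)-\varphi(x)$. Then
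$$\chi=Mg(t/M),\qquad \mathrm{GD}=K\min_{1\le l\le t}g(l/K).\tag{17}$$

**Lemma 5.** *With $J=\varphi''(1/2)/2\ge0$, we have $|g(x)-x(1-x)J|\le16h$ for all $x\in[0,1]$.*

*Proof.* Put $X=\sqrt{\rho_{\rm A}}+\sqrt{\rho_{\rm N}}$ and $Y=\sqrt{\rho_{\rm A}}-\sqrt{\rho_{\rm N}}$. Then $\Delta:=\rho_{\rm A}-\rho_{\rm N}=(XY+YX)/2$. For $0<s<1$, let $s_*=\min\{s,1-s\}$ and $c=2/s_*$, so that $X^2+Y^2\le c\,\sigma_s$. With $G=(\sigma_s+u)^{-1}$,
$$\varphi''(s)=\int_0^\infty\operatorname{Tr}(\Delta G)^2\,\mathrm du,\qquad \varphi'''(s)=-2\int_0^\infty\operatorname{Tr}(\Delta G)^3\,\mathrm du.$$
We have $\|G^{1/2}X\|^2\le c$ and $G\le(Y^2/c+u)^{-1}$. If $y_a$ are the eigenvalues of $Y$, it follows that
$$|\operatorname{Tr}(\Delta G)^3|\le\|G^{1/2}\Delta G^{1/2}\|_3^3\le c^{3/2}\operatorname{Tr}(YGY)^{3/2}\le c^{3/2}\sum_a\frac{|y_a|^3}{(y_a^2/c+u)^{3/2}}.$$
Integration gives $|\varphi'''(s)|\le4c^2h=16h/s_*^2$. Hence $|\varphi''(s)-2J|\le16h/s_*$.

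Finally, $g(x)=\int_0^1\Gamma(x,s)\varphi''(s)\,\mathrm ds$, where $\Gamma(x,s)=\min\{x,s\}(1-\max\{x,s\})$. This kernel is at most $s_*$ and has integral $x(1-x)/2$, which proves the lemma. ∎

Since $t\le K-1$, the minimum of $l(K-l)$ over $1\le l\le t$ is $K-1$. Lemma 5 and (17) give
$$\kappa\chi=\frac{K-1}{M}J+O_M(h),\qquad \mathrm{GD}=\frac{K-1}{K}J+O_M(h).$$
Together with (5), this proves (6) after enlarging $C_M$.

For pure states, $h=2\varepsilon$. The function $g(x)$ is then the entropy of a rank-two state whose nonzero eigenvalues have product $x(1-x)\varepsilon$. Hence, for fixed $x\in(0,1)$,
$$g(x)=x(1-x)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$
Substituting into (17) and (5) gives the expansion of $\Lambda$ and the limit of $\Lambda/\mathrm{GD}$. It also gives $\Lambda/\chi\to\kappa$. Since $\Lambda\ge\kappa\chi$ for all pairs of states, the infimum is $\kappa$. ∎
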